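# On inf-convolution-based practical stabilization: random optimization errors improve robustness to measurement noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inf-convolution controller solves two optimization problems per sample, and solving them inexactly is usually regarded as a threat to stability. We ask whether it can improve robustness instead. For any system with a compact input set and a locally Lipschitz control Lyapunov function, we replace both minimizations by draws from Gibbs distributions. For a small sampling time $\delta$, this memoryless feedback achieves semiglobal practical stabilization on a horizon $H$ with probability at least $1-H\delta$. It tolerates arbitrary measurement errors of order $1/\log(1/\delta)$ that do not depend on the draws, and errors of order $\sqrt{\delta/\log(1/\delta)}$ that react to past draws. The classical tolerance is of order $\delta$. Conversely, take a system that no Lipschitz relaxed feedback practically stabilizes, such as the nonholonomic integrator, and fix the reaching time and the overshoot. Then no deterministic memoryless feedback tolerates more than order $\delta$. No randomized one tolerates more than order $1/\log(1/\delta)$, or order $\sqrt\delta$ if the errors are reactive.

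## I. Introduction

Many controllable systems, wheeled robots among them, have no continuous stabilizing feedback [1]. Clarke, Ledyaev, Sontag and Subbotin [2] showed that a nonsmooth control Lyapunov function (CLF) yields a discontinuous one, to be applied in the sample-and-hold mode. Their controller finds a minimizer in the inf-convolution (InfC) of the CLF, and then the best control action for the resulting subgradient. Osinenko, Beckenbach and Streif [3] allowed both problems to be solved approximately. Schmidt, Osinenko and Streif [4] added measurement errors and disturbances, and [5] treats random system noise. In these works, computational uncertainty is a perturbation that has to be kept small.

The weak point of discontinuous feedback is measurement noise. The best general guarantees for memoryless feedback that we know of, due to Sontag [6] and to Clarke, Ledyaev, Rifford and Stern [7], admit errors proportional to the sampling time $\delta$. Robust stabilization that is uniform in $\delta$ requires a smooth CLF [8]. The known general remedies give the controller an internal state or a clock [6], [9], [10].

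*Can computational uncertainty make the InfC controller more robust than its exact version?* We show that it can, if the optimization errors follow a Gibbs law, as the output of an equilibrated annealing routine does. The table gives the orders of the tolerable measurement error. Exogenous errors are arbitrary signals that do not depend on the controller's random numbers. Reactive errors may depend on the past ones.

| Memoryless feedback | Errors | Tolerated | Not tolerated |
|---|---|---|---|
| deterministic | either kind | $c\delta$ (known [6], [7]) | $C\delta$ |
| randomized | reactive | $c\sqrt{\delta/\log(1/\delta)}$ | $C\sqrt\delta$ |
| randomized | exogenous | $c/\log(1/\delta)$ | $C/\log(1/\delta)$ |

The randomized guarantees hold from every initial state in a given ball, with high probability on a finite horizon (Theorem 1). The last column holds for all memoryless feedbacks with a prescribed reaching time and overshoot, under an obstruction of Brockett's type (Theorem 2).

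Injected noise has been used before to circumvent topological obstructions, by Nishimura [11] and Elamvazhuthi [12]. Those designs use white-noise inputs, whereas ours are bounded and sampled, and our concern is measurement error. Gibbs smoothing of the InfC is a known computational tool [13], and the insensitivity of Gibbs sampling to its data underlies the exponential mechanism [14]. Our main estimate adapts the comparison of forward and reversed paths from statistical physics [15], [16]. It is related in spirit to Rantzer's density functions [17]. The converse uses the rounding method of Bárány and Grinberg [18].

Section II describes the setting, Section III states the results, and Section IV applies them to a three-wheel robot. The full proofs of the lemmas and theorems are in the appendix.

*Notation:* $\mathcal B_R(x)$ is the closed Euclidean ball of radius $R$ around $x$, and $\mathcal B_R=\mathcal B_R(0)$. We write $\overline{\mathrm{co}}$ for the closed convex hull and $\mathrm{KL}$ for relative entropy.

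## II. Preliminaries

### A. System description and assumptions

With $x_k=x(k\delta)\in\mathbb R^n$, the sampled system is

$$\dot x=f(x,u_k)+q(t),\quad t\in[k\delta,(k+1)\delta),\qquad \hat x_k=x_k+e_k. \tag{1}$$

**Assumption 1 (System properties).** The input set $\mathbb U$ is compact. The map $f:\mathbb R^n\times\mathbb U\to\mathbb R^n$ is continuous, and locally Lipschitz in $x$ uniformly in $u$.

A CLF is a proper, positive-definite, locally Lipschitz function $V$ such that

$$\inf_{\theta\in\overline{\mathrm{co}}f(x,\mathbb U)}\mathcal D_\theta V(x)\le -w(x),\qquad \mathcal D_\theta V(x):=\liminf_{\mu\to0^+}\frac{V(x+\mu\theta)-V(x)}{\mu}, \tag{2}$$

where $w$ is continuous, and positive away from the origin.

**Definition 1 (Memoryless feedback).** A memoryless feedback is a Markov kernel $\kappa$ from $\mathbb R^n$ to $\mathbb U$. The action $u_k$ is drawn from $\kappa(\cdot\,|\,\hat x_k)$ with fresh random numbers. The feedback is deterministic if all these laws are point masses.

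The kernel may be tuned to $\delta$ and to the noise bounds, but it depends neither on $k$ nor on the past.

The noise is chosen by an environment that knows $\kappa$ and $x(0)$. The environment may use a random seed independent of the controller's random numbers. We write $e_k=e_k^0+e_k^1$ and $q=q^0+q^1$, with measurable signals of two kinds.

- The *exogenous* parts depend only on the seed. They satisfy $\|e^0_k\|\le\bar e_0$ and $\|q^0\|\le\bar q_0$.
- The *reactive* parts satisfy $\|e^1_k\|\le\bar e_1$ and $\|q^1\|\le\bar q_1$. The error $e_k^1$ may also depend on all draws before step $k$. On the $k$th sampling interval, $q^1$ may depend on these and on the draw at step $k$.

Exogenous errors need not be centered or independent in time. State-dependent errors count as reactive.

**Definition 2 (Failure probability).** Fix radii $0<r<R<R^*$ and a reaching time $T$. A trajectory *succeeds* on a horizon $H\ge T$ if it stays in $\mathcal B_{R^*}$ on $[0,H]$ and in $\mathcal B_r$ on $[T,H]$. We denote by $\mathcal P(\kappa,H)$ the supremum of the probability of failure over all $x(0)\in\mathcal B_R$ and all environments.

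Throughout, $\mathbb X=\mathcal B_{R^*}$ and $\mathbb X_i=\mathcal B_{R^*+i}$ for $i=1,2$.

### B. Controller description

For $\alpha\in(0,1)$, set

$$\Phi(x,y)=V(y)+\frac{\|x-y\|^2}{2\alpha^2},\qquad \Gamma(x,y,u)=\Big\langle\frac{x-y}{\alpha^2},f(x,u)\Big\rangle. \tag{3}$$

The exact InfC controller minimizes $\Phi(\hat x_k,\cdot)$ to obtain $y_k$, and then $\Gamma(\hat x_k,y_k,\cdot)$ to obtain $u_k$. We instead fix finite sets $\mathbb Y\subset\mathbb X_2$ and $\mathbb U_0\subset\mathbb U$, and temperatures $\varepsilon,\eta>0$ that replace the two optimization accuracies of [4]. Define

$$F(x)=-\varepsilon\log\sum_{y\in\mathbb Y}e^{-\Phi(x,y)/\varepsilon},\qquad p_1(y|x)=e^{(F(x)-\Phi(x,y))/\varepsilon},\qquad p_2(u|x,y)=\frac{e^{-\Gamma(x,y,u)/\eta}}{\sum_{u'\in\mathbb U_0}e^{-\Gamma(x,y,u')/\eta}}. \tag{4}$$

A draw is a pair $a=(y,u)\in\mathbb Y\times\mathbb U_0$. Its probability is $p(a|x)=p_1(y|x)\,p_2(u|x,y)$.

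> **Algorithm 1 (Gibbs InfC).** At time $k\delta$:
> 1. Read $\hat x_k$.
> 2. Draw $y_k$ from $p_1(\cdot\,|\,\hat x_k)$.
> 3. Draw $u_k$ from $p_2(\cdot\,|\,\hat x_k,y_k)$.
> 4. Hold $u_k$ for one sampling period.

We denote this feedback by $\kappa_G$. It retains the InfC inequality in the mean.

**Lemma 1.** Let Assumption 1 hold and let $V$ be a CLF. For every $\gamma>0$ there are $\alpha,\mathbb Y,\mathbb U_0$ such that, for all sufficiently small $\varepsilon,\eta$ and all $x\in\mathbb X_1$,

$$|F(x)-V(x)|\le\frac\gamma2,\qquad \sum_a p(a|x)\,\Gamma(x,a)\le-w(x)+\frac\gamma2. \tag{5}$$

This does not make $F$ a Lyapunov function. Each action is suited to its own $y$, and actions suited to different $y$ can cancel on average.

## III. Robust practical stabilization under random computational errors

### A. Robustness of the Gibbs InfC

**Theorem 1.** Let Assumption 1 hold and let $V$ be a CLF. Let $0<r<R<R^*$ satisfy $\max_{\mathcal B_R}V<\min_{\|x\|\ge R^*}V$. Then there are $\alpha,\mathbb Y,\mathbb U_0$, $T\ge1$ and $c\in(0,1)$ with the following property. If

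$$\eta\le c,\qquad \varepsilon\le c\eta,\qquad \delta\le c\varepsilon,\qquad \varepsilon\log(1/\delta)\le c, \tag{6}$$

$$\bar e_0\le c\varepsilon,\qquad \bar q_0\le c,\qquad \bar e_1^2\le c\varepsilon\delta,\qquad \bar q_1^2\le c\delta/\varepsilon, \tag{7}$$

then $\mathcal P(\kappa_G,H)\le He^{-c/\varepsilon}$ for all $H\ge T$.

**Remark 1.** For $\varepsilon$ of order $\delta$, conditions (7) give the classical orders. For small $\delta$ we may instead take $\eta=c$ and $\varepsilon=c/\log(1/\delta)$. This gives the tolerances in the table, with failure probability at most $H\delta$. The price of a higher temperature is a smaller tolerance to reactive disturbances. The finite sets do not depend on $\delta$, and the additional assumptions on $V$ made in [3], [4] are not used.

The theorem rests on a decay condition over blocks of samples.

**Lemma 2.** In the setting of Lemma 1, there are $K\ge1$ and $c\in(0,1)$ such that (6) and (7) imply the following. Put $h=\delta\lceil K\varepsilon/\delta\rceil$ and $\xi_j=x(jh)$, and fix the environment and its seed. There are functions $W_j$ with $|W_j-V|\le\gamma$ on $\mathbb X_1$ such that, whenever $\xi_j\in\mathbb X$, the state stays in $\mathbb X_1$ on $[jh,(j+1)h]$ and

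$$\mathbb E\Big[\exp\frac{W_{j+1}(\xi_{j+1})-W_j(\xi_j)}{3\varepsilon}\;\Big|\;\text{draws before }jh\Big]\le\exp\frac{h(\gamma-w(\xi_j))}{3\varepsilon}. \tag{8}$$

*Proof of Theorem 1 (sketch).* We compare the probability of a block of draws with the probability of the same draws read backwards in time. If $F$ fails to decay, Lemma 1 makes the backward probability exponentially larger than the forward one. Backward probabilities sum to one, so such behavior can persist only from a rapidly shrinking volume of states.

Within a block, the draws barely distinguish states at distance $s\approx\sqrt{\varepsilon\delta}$. Every single state therefore behaves like a ball of radius $s$, and the volume cannot shrink below order $s^n$. This bounds the total loss of decay by a multiple of $\varepsilon\log(1/\delta)$, which is absorbed into $W_j$. A supermartingale argument finishes the proof. ∎

### B. Limits of memoryless feedback

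A Lipschitz stabilizing feedback tolerates errors that do not shrink with $\delta$. A converse must therefore exclude such feedbacks, including relaxed ones.

**Assumption 2 (No Lipschitz relaxed stabilizer).** There is $r'\in(r,R)$ with the following property. For every locally Lipschitz field $b$ with $b(x)\in\overline{\mathrm{co}}f(x,\mathbb U)$ for all $x$, and every $T>0$, some solution of $\dot z=b(z)$ starting in $\mathcal B_R$ either blows up by time $T$ or has $\|z(T)\|>r'$.

The next lemma is a version of Brockett's test [1].

**Lemma 3.** If $\bigcup_{x\in\mathcal B_R}\overline{\mathrm{co}}f(x,\mathbb U)$ is not a neighborhood of the origin, then Assumption 2 holds for every $r<R$.

**Theorem 2.** Let Assumptions 1 and 2 hold, and fix $R^*>R$ and $T>0$. There is $C\ge1$ such that the following holds for all $\delta>0$, all noise bounds in $[0,1]$ and every memoryless feedback $\kappa$.

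(a) If $\bar e_0\ge C\delta$, then

$$\mathcal P(\kappa,T)\ge\max\big\{e^{-C/\bar e_0},\;1-\delta e^{C/\bar e_0}\big\}. \tag{9}$$

If in addition $\kappa$ is deterministic, then $\mathcal P(\kappa,T)=1$.

(b) If $\bar e_1\ge C\delta$, then

$$\mathcal P(\kappa,T)\ge\max\big\{e^{-C\delta/\bar e_1^2},\;1-C\delta^{-2}e^{-\bar e_1\bar q_1/(C\delta)}\big\}. \tag{10}$$

**Remark 2.** The bound on the measurement error in [4] is stated without reference to $\delta$. However, the last part of the proof there estimates its effect by $L_V\delta\bar e$, which corresponds to an error proportional to $\delta$. Theorem 2(a) shows that, under Assumption 2, this proportionality is necessary for a bounded reaching time and overshoot.

**Corollary 1.** Let the hypotheses of both theorems hold, take $T$ from Theorem 1, and put $\mathcal P^*=\inf_\kappa\mathcal P(\kappa,T)$. There are $c_*,C_*>0$ such that the following statements hold. Each upper bound is achieved by $\kappa_G$.

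1. Put $\nu=\bar e_0+\bar e_1^2/\delta$. If $\delta$ is small, $C_*\delta\le\nu\le c_*/\log(1/\delta)$, $\bar q_0\le c_*$ and $\bar q_1^2\le c_*\delta/\nu$, then
$$e^{-C_*/\nu}\le\mathcal P^*\le e^{-c_*/\nu}.$$
2. Let all noise be exogenous, with $\bar q_0\le c_*$. As $\delta\to0$, we have $\mathcal P^*\to0$ if $\bar e_0\le c_*/\log(1/\delta)$, and $\mathcal P^*\to1$ if $\bar e_0\ge C_*/\log(1/\delta)$.
3. Let all noise be reactive, with $\bar e_1=\delta^{\beta_e}$, $\bar q_1=\delta^{\beta_q}$ and $\beta_e,\beta_q>0$. As $\delta\to0$, we have $\mathcal P^*\to0$ if $\beta_e>\max\{\frac12,1-\beta_q\}$, and $\mathcal P^*\to1$ if $\beta_e<\max\{\frac12,1-\beta_q\}$.

*Proof.* Take $c_*=c^2/2$ and $C_*=2C^2$. For the upper bound in item 1, use Theorem 1 with $\eta=c$ and $\varepsilon=\nu/c$. For the lower bound, one of the two summands of $\nu$ is at least $\nu/2$, so (9) or (10) applies.

The value $\mathcal P^*$ is monotone in the noise bounds. Hence the positive statements in items 2 and 3 follow from item 1, after increasing $\bar e_0$ to $c_*/\log(1/\delta)$ or decreasing $\beta_e$ slightly below $1$ if necessary. The negative statements follow from (9) and (10). ∎

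## IV. Case study: Extended nonholonomic integrator

The three-wheel robot considered in [4] is

$$\dot x_1=x_4,\quad \dot x_2=x_5,\quad \dot x_3=x_1x_5-x_2x_4,\quad \dot x_4=u_1,\quad \dot x_5=u_2,\qquad u\in[-3,3]^2.$$

It is globally asymptotically controllable. One can brake, move $(x_1,x_2)$ to the origin, and then traverse a square, stopping at each corner, whose signed area cancels $x_3$. It therefore has a locally Lipschitz CLF [19], and Theorem 1 applies.

The sets $f(x,\mathbb U)$ are convex. None contains $(0,0,\theta,0,0)$ with $\theta\neq0$, because $\dot x_1=\dot x_2=0$ forces $\dot x_3=0$. By Lemma 3, Assumption 2 holds for all $r<R$. The same arguments apply to Brockett's nonholonomic integrator.

Suppose now that the sensor has an exogenous error of small size $\bar e_0$, and fix the radii and the reaching time as in Theorem 1. Every deterministic memoryless feedback can be defeated once $\delta\le\bar e_0/C$. This includes the exact InfC controller. The Gibbs InfC continues to work with high probability down to $\delta=e^{-c_*/\bar e_0}$. For $\delta\le e^{-C_*/\bar e_0}$, every memoryless feedback can be made to fail with probability close to one.

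## V. Conclusion

Gibbs-distributed optimization errors raise the tolerance of the InfC controller to exogenous measurement errors from order $\delta$ to order $1/\log(1/\delta)$. Under Assumption 2, no memoryless feedback improves this order. The exponent of the failure probability is also optimal up to a constant factor, in the range of Corollary 1.

The guarantee is probabilistic and holds on finite horizons. We have not estimated the constants or the sizes of the finite sets, which may grow quickly with $n$. For reactive noise, a logarithmic gap remains between the sufficient and the necessary conditions.

## VI. Appendix

Let $\bar f\ge1$ bound $\|f\|$ on $\mathbb X_2\times\mathbb U$. Let $L_f$ and $L_V$ be Lipschitz constants of $f(\cdot,u)$ and $V$ on $\mathbb X_2$. To *truncate* $f$ means to compose it with the projection of the state onto $\mathbb X_2$. This leaves $f$ unchanged on $\mathbb X_2$ and makes the bounds $\bar f$ and $L_f$ global.

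### A. Proof of Lemma 1

For $x\in\mathbb X_1$, let $V_\alpha(x)=\min_{y\in\mathbb X_2}\Phi(x,y)$. Let $y$ be a minimizer and put $\zeta=(x-y)/\alpha^2$. From $\Phi(x,y)\le V(x)$ and the Lipschitz property of $V$,

$$\|x-y\|\le2L_V\alpha^2,\qquad \|\zeta\|\le2L_V,\qquad 0\le V(x)-V_\alpha(x)\le L_V^2\alpha^2/2.$$

For small $\alpha$, the point $y$ is interior to $\mathbb X_2$. Its minimality then gives $\langle\zeta,\theta\rangle\le\mathcal D_\theta V(y)$ for every $\theta$, as in [2]. By (2),

$$\min_{u\in\mathbb U}\Gamma(x,y,u)\le-w(y)+4L_V^2L_f\alpha^2.$$

Fix $\alpha$ so small that the right-hand side is at most $-w(x)+\gamma/8$ for all such pairs $(x,y)$, and that $V-V_\alpha\le\gamma/4$ on $\mathbb X_1$.

The functions $D(x,y)=\Phi(x,y)-V_\alpha(x)\ge0$ and $E(x,y)=w(x)+\min_{u\in\mathbb U}\Gamma(x,y,u)$ are continuous on $\mathbb X_1\times\mathbb X_2$. We have shown that $D$ does not vanish on the compact set $\{E\ge\gamma/4\}$. Hence $E\le\gamma/4+MD$ for some $M>0$.

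Let $\mathbb Y$ and $\mathbb U_0$ be finite $\chi$-nets of $\mathbb X_2$ and $\mathbb U$. Restricting the two minimizations to these nets raises the minima by at most some $\omega(\chi)$, uniformly in the other variables, where $\omega(\chi)\to0$ as $\chi\to0$. Under a Gibbs law on $N$ points, the mean energy exceeds the minimum by at most the temperature times $\log N$. Therefore

$$w(x)+\sum_ap(a|x)\Gamma(x,a)\le\frac\gamma4+M\big(\omega(\chi)+\varepsilon\log|\mathbb Y|\big)+\omega(\chi)+\eta\log|\mathbb U_0|.$$

Also $|F-V_\alpha|\le\omega(\chi)+\varepsilon\log|\mathbb Y|$. Choosing first $\chi$ and then $\varepsilon,\eta$ small gives (5). ∎

### B. Proof of Lemma 2

**Part 1: Preliminaries.** Truncate $f$, also in (3). In this proof, $C$ denotes constants that depend only on $n,f,V,R^*,\alpha$. In particular, they do not depend on $K$ or $c$.

Let $\zeta=(x-y)/\alpha^2$ with $y\sim p_1(\cdot|x)$. Differentiating (4) gives $\nabla F=\mathbb E\zeta$ and $\nabla^2F=\alpha^{-2}I-\varepsilon^{-1}\mathrm{Cov}(\zeta)$. Since $\varepsilon\le\eta$, the following bounds hold in the variable $x\in\mathbb X_1$:

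- $F$, $\Phi$ and $\Gamma$ are $C$-Lipschitz;
- the Hessian of $F-\Phi(\cdot,y)$ has norm at most $C/\varepsilon$;
- $\log p_2$ is $(C/\eta)$-Lipschitz, and $\log p$ is $(C/\varepsilon)$-Lipschitz.

Let $K\ge1$, to be fixed at the end. Put $m=\lceil K\varepsilon/\delta\rceil$ and $s=\varepsilon/\sqrt m$. Then $h=m\delta\in[K\varepsilon,2K\varepsilon]$ and $s^2\ge\varepsilon\delta/(2K)$. By (6) and (7), each of $\delta^2$, $\bar e_1^2$ and $(h\bar q_1)^2$ is at most $4K^2c\varepsilon\delta$, and $\bar q_1\le c$. If $c$ is small enough, depending on $K$, we therefore have

$$ch\le\varepsilon,\qquad \max\{\delta,\bar e_1,h\bar q_1\}\le s\le\varepsilon,\qquad e^{L_fh}\le2,\qquad h(\bar f+2)+5s+\bar e_0\le1. \tag{11}$$

In particular, a block that starts in $\mathbb X$ stays in $\mathbb X_1$.

**Part 2: Construction of $W_j$.** Consider block $j$ and count samples from its beginning. Take $z\in\mathbb R^n$ and a word $\mathbf a=(a_0,\dots,a_{m-1})$ of draws $a_k=(y_k,u_k)$. Let $z(t)$ solve $\dot z=f(z,u_k)+q^0$ on the block, starting from $z$, and let $z_0,\dots,z_m$ be its sampled values. Define

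$$P_z^+(\mathbf a)=\prod_{k<m}p(a_k\,|\,z_k+e^0_k),\qquad P_z^-(\mathbf a)=\prod_{k<m}p(a_k\,|\,z_{k+1}+e^0_k). \tag{12}$$

For fixed $z$, the weights $P_z^+$ form a probability law on words.

Let $\mathcal M_sg(x)$ denote the average of $g$ over $\mathcal B_s(x)$. For Borel $g:\mathbb R^n\to[0,\infty]$, put

$$(\mathcal T_jg)(z)=\sum_{\mathbf a}P_z^-(\mathbf a)\,(\mathcal M_{5s}g)(z_m).$$

We claim that

$$\int\mathcal T_jg\le2^n\int g. \tag{13}$$

For each word, $z\mapsto z_m$ is a bi-Lipschitz bijection of $\mathbb R^n$ whose inverse is $2$-Lipschitz. Changing the variable to $z_m$ thus costs a factor of at most $2^n$. Once $z_m$ is fixed, $z_{k+1}$ depends only on $a_{k+1},\dots,a_{m-1}$, because $q^0$ does not depend on the draws. The errors $e^0_k$ do not depend on the draws either. Summing $P^-$ over $a_0$, then over $a_1$, and so on, therefore gives exactly $1$. Finally, $\mathcal M_{5s}$ preserves integrals. This proves (13).

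Now set

$$g_j=\sum_{l\ge0}2^{-(n+1)l}\,\mathcal T_j\cdots\mathcal T_{j+l-1}\mathbf 1_{\mathbb X_2},\qquad G_j=\mathcal M_sg_j,\qquad W_j=F+\varepsilon\log G_j,$$

where the term with $l=0$ is $\mathbf 1_{\mathbb X_2}$. Then $\mathcal T_jg_{j+1}\le2^{n+1}g_j$ everywhere, and $\int g_j\le2\,\mathrm{vol}(\mathbb X_2)$ by (13). Since $\delta\le s\le1$,

$$1\le G_j\le2\big((R^*+2)/\delta\big)^n\quad\text{on }\mathbb X_1.$$

By (6), $0\le\varepsilon\log G_j\le Cc$ on $\mathbb X_1$. For small $c$, Lemma 1 gives $|W_j-V|\le\gamma$.

**Part 3: Comparison with the true trajectory.** Fix the history before the block. In the indexing of the block, $x_0=\xi_j\in\mathbb X$. Choose $z\in\mathcal B_s(x_0)$ with $g_j(z)\le G_j(x_0)$, which is possible because $G_j$ is an average.

The true state $x_k$ and its measurement $\hat x_k$ are functions of $a_0,\dots,a_{k-1}$. The true law of the word is $\hat P(\mathbf a)=\prod_kp(a_k|\hat x_k)$. For every word, Grönwall's inequality and (11) give

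$$\|x(t)-z(t)\|\le2(s+h\bar q_1)\le4s,\qquad \|\hat x_k-(z_k+e_k^0)\|\le5s. \tag{14}$$

By (11), all points at which we use the bounds of Part 1 lie in $\mathbb X_1$. Put

$$L=\frac{\hat P}{P_z^+},\qquad X=e^{(W_{j+1}(x_m)-W_j(x_0))/\varepsilon},\qquad A=\sum_{k<m}A_k,\quad A_k=\Phi(z_{k+1},y_k)-\Phi(z_k,y_k).$$

Write $\hat{\mathbb E}$ and $\mathbb E^+$ for expectations under $\hat P$ and $P_z^+$. Hölder's inequality gives

$$\big(\hat{\mathbb E}X^{1/3}\big)^3\le\mathbb E^+[L^3]\cdot\mathbb E^+[Xe^{-A/\varepsilon}]\cdot\mathbb E^+[e^{A/\varepsilon}]. \tag{15}$$

**Part 4: Deriving the decay.** We bound the three factors in turn.

*First factor.* The ratio $L$ is the product of the terms $L_k=p(a_k|\hat x_k)/p(a_k|z_k+e_k^0)$. Under $P_z^+$, each has conditional mean $1$ given the earlier draws. By (14), $|\log L_k|\le Cs/\varepsilon=C/\sqrt m$. The identity $L_k^3=3L_k-2+(L_k-1)^2(L_k+2)$ shows that $L_k^3$ has conditional mean at most $1+C/m$. Hence $\mathbb E^+L^3\le C$.

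*Second factor.* We have $\|z_{k+1}-z_k\|\le C\delta$. Applying the Hessian bound to $\varepsilon\log p_1=F-\Phi$ and the Lipschitz bound to $\log p_2$ yields

$$\varepsilon\log\frac{p(a_k|z_{k+1}+e_k^0)}{p(a_k|z_k+e_k^0)}\ge F(z_{k+1})-F(z_k)-A_k-C\delta\Big(\frac{\bar e_0}{\varepsilon}+\frac\varepsilon\eta\Big).$$

Summed over $k$, the error terms total at most $Cch\le C\varepsilon$. Replacing $F(z_m)-F(z_0)$ by $F(x_m)-F(x_0)$ costs at most $Cs\le C\varepsilon$. Thus

$$P_z^+(\mathbf a)\,e^{(F(x_m)-F(x_0)-A)/\varepsilon}\le C\,P_z^-(\mathbf a).$$

Moreover, $\mathcal B_s(x_m)\subset\mathcal B_{5s}(z_m)$, so $G_{j+1}(x_m)\le5^n(\mathcal M_{5s}g_{j+1})(z_m)$. Summing over words,

$$\mathbb E^+[Xe^{-A/\varepsilon}]\le C\,\frac{(\mathcal T_jg_{j+1})(z)}{G_j(x_0)}\le C\,\frac{g_j(z)}{G_j(x_0)}\le C.$$

*Third factor.* The term $A_k$ is the integral of $\Gamma(z(t),a_k)+\alpha^{-2}\langle z(t)-y_k,q^0(t)\rangle$ over one sampling interval. Since $\delta,\bar e_0,\bar q_0\le c$,

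$$|A_k|\le C\delta,\qquad A_k\le\delta\big(\Gamma(z_k+e_k^0,a_k)+Cc\big).$$

By (5) and the uniform continuity of $w$ on $\mathbb X_1$, the conditional mean of $A_k$ under $P_z^+$ is at most $\delta(3\gamma/4-w(x_0))$. This holds once $c$ is small enough, depending on $K$. Hoeffding's lemma, applied successively, gives

$$\mathbb E^+e^{A/\varepsilon}\le\exp\Big(\frac{h(3\gamma/4-w(x_0))}{\varepsilon}+\frac{Cm\delta^2}{\varepsilon^2}\Big).$$

Here $m\delta^2/\varepsilon^2=\delta^2/s^2\le1$.

Altogether, (15) is at most $C_0\exp(h(3\gamma/4-w(x_0))/\varepsilon)$, where $C_0$ does not depend on $K$. Fix $K\ge\max\{1,4\gamma^{-1}\log C_0\}$, and then fix $c$. Since $h\ge K\varepsilon$, we have $C_0\le e^{\gamma h/(4\varepsilon)}$, and (8) follows. ∎

### C. Proof of Theorem 1

Let $\bar V=\max_{\mathcal B_R}V$. Choose $v>0$ with $4v\le\min_{\|x\|\ge r}V$ and $\bar V+4v\le\min_{\|x\|\ge R^*}V$. Put

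$$\bar w=\min\{w(x):x\in\mathbb X,\ V(x)\ge v\},\qquad \gamma=\min\{v/3,\bar w/2\},\qquad T=1+2\bar V/\bar w.$$

Apply Lemmas 1 and 2. Decrease $c$ so that $L_V(\bar f+2)h\le v/2$. Then $V$ changes by at most $v/2$ during a block that starts in $\mathbb X$. It suffices to bound the failure probability for each fixed seed.

Let $J$ be the first index with $\xi_J\notin\mathbb X$, possibly infinite. By (8), the process

$$M_j=\exp\frac{W_j(\xi_j)+h\sum_{l<j}(w(\xi_l)-\gamma)}{3\varepsilon},$$

stopped at $J$, is a positive supermartingale. For each $i$, the maximal inequality bounds the probability of $\sup_{j\ge i}M_j/M_i>e^{\gamma/(3\varepsilon)}$ by $e^{-\gamma/(3\varepsilon)}$. The union of these events over $i\le H/h$ has probability at most

$$2H\varepsilon^{-1}e^{-\gamma/(3\varepsilon)}\le He^{-c/\varepsilon},$$

after decreasing $c$ again. Outside this union, all $i\le j\le\min\{J,H/h\}$ satisfy

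$$V(\xi_j)\le V(\xi_i)+v-h\sum_{l=i}^{j-1}(w(\xi_l)-\gamma). \tag{16}$$

Fix such a $j$. If $V(\xi_l)\ge v$ for all $l<j$, use (16) with $i=0$. Otherwise, let $i-1$ be the last index below $j$ with $V(\xi_{i-1})<v$, and use (16) with $V(\xi_i)\le3v/2$. In both cases,

$$V(\xi_j)\le\max\{\bar V+v-jh\bar w/2,\;5v/2\}.$$

This implies $\xi_j\in\mathbb X$, so $J>H/h$. Adding the variation within a block gives $V(x(t))\le\bar V+3v$ on $[0,H]$. Since $h\le1$, it also gives $V(x(t))\le3v$ on $[T,H]$. By the choice of $v$, the trajectory succeeds. ∎

### D. Proof of Lemma 3

We use Horn's theorem [20], which states the following. Let $S_0\subset S_1\subset S_2\subset\mathbb R^n$ be convex, with $S_0,S_2$ compact and $S_1$ open. Let $\phi$ be continuous with $\phi^j(S_1)\subset S_2$ for all $j$, and $\phi^j(S_1)\subset S_0$ for all large $j$. Then $\phi$ has a fixed point in $S_0$.

Take $r<r'<r''<R$. Suppose that the time-$T$ map of a field $b$ as in Assumption 2 sends $\mathcal B_R$ into $\mathcal B_{r'}$. By modifying $b$ outside a ball containing these trajectories, we may take it bounded and globally Lipschitz.

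For every sufficiently small vector $\theta$, the flow $\phi_t$ of $b-\theta$ sends $\mathcal B_R$ into $\mathcal B_{r''}$ for all $t$ near $T$. By composition, it does so for all large $t$. Apply Horn's theorem with $S_0=\mathcal B_{r''}$, $S_1=\operatorname{int}\mathcal B_R$ and a large ball $S_2$. It gives a fixed point of $\phi_t$ in $\mathcal B_{r''}$ for every $t>0$. A limit point $x$ of these as $t\to0$ satisfies $b(x)=\theta$. Thus every small $\theta$ lies in some $\overline{\mathrm{co}}f(x,\mathbb U)$ with $x\in\mathcal B_R$, contrary to the hypothesis. ∎

### E. A small-ball estimate

The proof of Theorem 2 needs the following bound, in which the increments may be asymmetric, degenerate and differently distributed.

**Lemma 4.** Let $\Delta_1,\dots,\Delta_N\in\mathbb R^n$ be independent and centered, with $\|\Delta_k\|\le1$. For $\varrho\ge6n+3$,

$$\mathbb P\Big(\max_{k\le N}\|\Delta_1+\dots+\Delta_k\|\le\varrho\Big)\ge e^{-C_nN/\varrho^2},$$

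where $C_n$ depends only on $n$.

*Proof.* The event is closed. Approximating each $\Delta_k$ by its conditional expectations on finite partitions, we may therefore assume finite supports. If $N\le\varrho^2/2$, Kolmogorov's inequality gives the lower bound $1-N/\varrho^2\ge e^{-2N/\varrho^2}$.

Otherwise, put $\ell=\lfloor\varrho^2/(6n+3)^2\rfloor$ and split the indices into $J=\lceil N/\ell\rceil$ consecutive blocks of length at most $\ell$. Then $J$ is at most $N/\varrho^2$ times a constant depending on $n$. It suffices to prove the lower bound $(2n+2)^{-J}$.

*Step 1: Confining one block.* Let $P$ be the law of a block and $S$ its sum. Let $E$ be the event that all partial sums within the block have norm at most $3\sqrt\ell$. We construct a law $Q$ on $E$ with $\mathbb E_QS=0$ and $\mathrm{KL}(Q\|P)\le\log2$.

For $\theta$ in the linear span of the support of $S$, let $\Lambda(\theta)=\log\mathbb Ee^{\langle\theta,S\rangle}$. Since $S$ is centered, $\Lambda\ge0$ and $\Theta=\{\Lambda\le\log2\}$ is compact. The tilted law $P_\theta=e^{\langle\theta,S\rangle-\Lambda(\theta)}P$ is a product law, and $\mathrm{KL}(P\|P_\theta)=\Lambda(\theta)$. For $\theta\in\Theta$, Pinsker's inequality in each factor and the Cauchy–Schwarz inequality give

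$$\sum_k\|\mathbb E_\theta\Delta_k\|\le\sqrt{2\ell\Lambda(\theta)}\le\sqrt{2\ell}.$$

By Kolmogorov's inequality, the recentered partial sums stay within $\sqrt{2\ell}$ with $P_\theta$-probability at least $1/2$. Hence $P_\theta(E)\ge1/2$.

The function $Z(\theta)=\mathbb E[e^{\langle\theta,S\rangle}\mathbf 1_E]=e^{\Lambda(\theta)}P_\theta(E)$ is thus at least $1/2$ on $\Theta$. On the relative boundary of $\Theta$ it is at least $1\ge Z(0)$. So it has a minimizer $\theta^*$ in the relative interior, where its gradient vanishes. The law $Q=e^{\langle\theta^*,S\rangle}\mathbf 1_EP/Z(\theta^*)$ then satisfies $\mathbb E_QS=0$ and $\mathrm{KL}(Q\|P)=-\log Z(\theta^*)\le\log2$.

*Step 2: Coupling the blocks.* Let $P_j,Q_j$ be these laws for block $j$. By Carathéodory's theorem, $Q_j$ is a finite mixture of laws with at most $n+1$ atoms and centered block sum. Fix one component $Q_j'$ for each $j$. We couple the components by a randomized form of the rounding in [18].

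At stage $j$ we hold laws $\lambda_1,\dots,\lambda_j$ on the supports of $Q_1',\dots,Q_j'$ whose mean block sums add up to zero. Such tuples form a polytope defined by nonnegativity and $j+n$ equations. At a vertex, at most $j+n$ coordinates are nonzero, so at most $n$ of the $\lambda_i$ are not point masses.

Start from the empty tuple. To pass to stage $j$, append $Q'_j$ and replace the tuple by a random vertex with the same expectation. Point masses remain unchanged in this step. After stage $J$, draw each block from its law $\lambda_i$. Block $i$ then has the marginal $Q_i'$.

In the final outcome, at most $n$ of the first $j$ block sums differ from their means at stage $j$, each by at most $6\sqrt\ell$. Hence all partial sums have norm at most $(6n+3)\sqrt\ell\le\varrho$.

*Step 3: The entropy cost.* The relative entropy of this coupling with respect to $\bigotimes Q_j'$ is at most the sum of the marginal entropies, hence at most $J\log(n+1)$. Average over independent choices of the components. This gives a coupling $\tilde Q$ of the $Q_j$ that is carried by the desired event. By joint convexity of relative entropy,

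$$\mathrm{KL}\big(\tilde Q\,\|\textstyle\bigotimes P_j\big)=\mathrm{KL}\big(\tilde Q\,\|\bigotimes Q_j\big)+\sum_j\mathrm{KL}(Q_j\|P_j)\le J\log(2n+2).$$

An event that carries $\tilde Q$ has probability at least $e^{-\mathrm{KL}(\tilde Q\|\otimes P_j)}$, which proves the lemma. ∎

### F. Proof of Theorem 2

All constants below are independent of $\kappa$, $\delta$ and the noise bounds.

**Part 1: A reference trajectory that fails.** Let $\varphi$ be a probability density satisfying $\int|\varphi(e+d)-\varphi(e)|\,de\le L_\varphi\|d\|$ for all $d$. Each density used below has bounded variation and so satisfies such a bound. The field

$$b(z)=\iint f(z,u)\,\kappa(du\,|\,z+e)\,\varphi(e)\,de \tag{17}$$

takes values in $\overline{\mathrm{co}}f(z,\mathbb U)$. It is locally Lipschitz, with constant $L_f+\bar fL_\varphi$ on $\mathbb X_2$.

By Assumption 2, there are a solution $z$ of $\dot z=b(z)$ with $z(0)\in\mathcal B_R$ and a time $t^*\le T$ such that $z([0,t^*])\subset\mathbb X_1$ and one of the following holds:

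- $\|z(t^*)\|=R^*+1$;
- $t^*=T$ and $\|z(T)\|>r'$.

Put $\rho_0=\min\{1,r'-r\}/3$. Any trajectory that stays within $\rho_0$ of $z$ on $[0,t^*]$ lies in $\mathbb X_2$ during that time and fails. We only bound the probability of such trajectories from below, so we may truncate $f$, also in (17). Set $x(0)=z(0)$ and $N=\lfloor t^*/\delta\rfloor$.

**Part 2: An auxiliary experiment.** For $k<N$, draw $t_k$ uniformly from $[k\delta,(k+1)\delta]$ and $e_k'$ from $\varphi$, all independently. Report $\hat x_k=z(t_k)+e_k'$ to the controller, whatever the true state is. Denote the resulting law by $\mathbb P'$. Under $\mathbb P'$, the vectors

$$\Delta_k=\delta f(z(t_k),u_k)-\big(z((k+1)\delta)-z(k\delta)\big)$$

are independent, centered by (17), and bounded by $2\bar f\delta$.

Let $\|q\|\le1$ and $\sigma_k=\sum_{j<k}\Delta_j+\int_0^{k\delta}q$. For every realization,

$$x_k-z(k\delta)=\sigma_k+\sum_{j<k}\int_{j\delta}^{(j+1)\delta}\big(f(x(t),u_j)-f(z(t_j),u_j)\big)\,dt.$$

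The integrand has norm at most $L_f(\|x_j-z(j\delta)\|+(2\bar f+1)\delta)$. Grönwall's inequality gives a constant $C_1$, independent of $\varphi$, with

$$\sup_{t\le t^*}\|x(t)-z(t)\|+\bar f\delta\le C_1\Big(\max_{k\le N}\|\sigma_k\|+\delta\Big). \tag{18}$$

This holds whatever action is applied on the last, incomplete interval.

Let $C_2\delta\le\rho\le\rho_0$, where $C_2$ is a sufficiently large constant. Define $\mathcal E_\rho=\{\max_{k\le N}\|\sigma_k\|\le\rho/(2C_1)\}$. By (18), on $\mathcal E_\rho$ the trajectory fails and $\|x_k-z(t_k)\|\le\rho$ for all $k<N$. For $q=0$, Lemma 4 applied to $\Delta_k/(2\bar f\delta)$ yields

$$\mathbb P'(\mathcal E_\rho)\ge e^{-C\delta/\rho^2}. \tag{19}$$

**Part 3: Reactive noise.** Take $\rho=\rho_0\bar e_1$ and let $\varphi$ be uniform on $\mathcal B_\rho$. On $\mathcal E_\rho$, the measurement errors of the experiment are at most $2\rho\le\bar e_1$. Let the environment run the experiment as long as its errors are admissible, and report the true state afterwards. It agrees with the experiment on $\mathcal E_\rho$, so (19) gives the first bound in (10).

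For the second bound, put $\mu=\delta\bar q_1/\sqrt n$. Choose $q$ constant on each sampling interval so that $\sigma_{k+1}$ arises from $\sigma_k+\Delta_k$ by moving every coordinate a distance $\mu$ towards zero, stopping at zero. Then $\|q\|\le\bar q_1$, and the law of the $\Delta_k$ under $\mathbb P'$ is unchanged.

Suppose that coordinate $i$ of $\sigma_k$ exceeds $\lambda=\rho/(2C_1\sqrt n)$. Let $j<k$ be the last index at which that coordinate was nonpositive. Then $\sum_{l=j}^{k-1}(\Delta_l)_i\ge\lambda+(k-j)\mu$. For fixed $i,j,k$, Hoeffding's inequality bounds the probability of this inequality by

$$\exp\Big(-\frac{(\lambda+(k-j)\mu)^2}{8(k-j)\bar f^2\delta^2}\Big)\le\exp\Big(-\frac{\lambda\mu}{2\bar f^2\delta^2}\Big)\le e^{-\bar e_1\bar q_1/(C\delta)}.$$

There are at most $2nN^2$ choices of $i,j,k$ and sign. A union bound completes the proof of (10).

**Part 4: Exogenous noise.** Let $q=0$. Let the errors $e_k^0$ be independent with density $\psi(e)$ proportional to $\max\{0,1-\|e\|/\bar e_0\}^2$. Denote the law of this closed loop by $\mathbb P$.

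*First bound in (9).* Put $\rho=\sqrt{\bar e_0\delta}$ and $\tau=\rho/\bar e_0$. If $\bar e_0/\delta$ is large, then $\tau$ is small and $C_2\delta\le\rho\le\rho_0$. Let $\varphi$ be $\psi$ conditioned on $D=\mathcal B_{\bar e_0-2\rho}$.

For $\|d\|\le\rho$, write $\psi_d=\psi(\cdot+d)$. On $D$, the quantity $1-\|e\|/\bar e_0$ is at least $2\tau$, and the shift changes it by at most $\tau$. It follows that $\int_D(\psi-\psi_d)^2/\psi_d\le C\tau^2$. Both $\psi$ and $\psi_d$ give $D$ mass at least $1-C\tau^3$. Using $\psi^2/\psi_d=(\psi-\psi_d)^2/\psi_d+2\psi-\psi_d$, we obtain

$$\int_D\varphi^2/\psi_d\le1+C\tau^2.$$

Add the times $t_k$ to the closed loop as independent dummy variables. Given the past and $t_k$, the vector $\hat x_k-z(t_k)$ has density $\varphi$ under $\mathbb P'$. Under $\mathbb P$, it has density $\psi_d$ with $d=z(t_k)-x_k$. Let $L$ be the product over $k<N$ of the likelihood ratios $\varphi/\psi_d$, where a factor is replaced by zero if $\|d\|>\rho$. Then

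$$\mathbb EL^2\le(1+C\tau^2)^N\le e^{C/\bar e_0},\qquad \mathbb P'(\mathcal E_\rho)^2=\big(\mathbb E[L\mathbf 1_{\mathcal E_\rho}]\big)^2\le\mathbb P(\mathcal E_\rho)\,\mathbb EL^2.$$

Together with (19), this gives $\mathbb P(\mathcal E_\rho)\ge e^{-C/\bar e_0}$ with a larger $C$. Since (18) holds for every realization, the trajectory fails on this event. If $\kappa$ is deterministic, some fixed error sequence therefore causes failure, and $\mathcal P(\kappa,T)=1$.

*Second bound in (9).* Now apply Part 1 with $\varphi=\psi$. The field $b$ is then $(C/\bar e_0)$-Lipschitz. Under $\mathbb P$, the vectors $\Delta_k'=\delta(f(x_k,u_k)-b(x_k))$ are martingale differences bounded by $2\bar f\delta$. We have

$$x_{k+1}=x_k+\delta b(x_k)+\Delta_k'+O(\delta^2),\qquad z((k+1)\delta)=z(k\delta)+\delta b(z(k\delta))+O(\delta^2/\bar e_0).$$

By Grönwall's inequality,

$$\sup_{t\le t^*}\|x(t)-z(t)\|\le e^{C/\bar e_0}\Big(\delta+\max_{k\le N}\Big\|\sum_{j<k}\Delta_j'\Big\|\Big).$$

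By Doob's inequality, the bracket has second moment at most $C\delta$. Since $\bar e_0\le1$, Markov's inequality shows that the left-hand side exceeds $\rho_0$ with probability at most $\delta e^{C/\bar e_0}$, after enlarging $C$. In all other cases the trajectory fails. ∎
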